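\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Multi Instance Learning From Small Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Multi Instance objective scales to large bags if it is an average over small batches of objects. We determine what such objectives can learn when the objects in a bag are arbitrarily dependent. Let bags have $M$ objects, at most $L$ of them positive, let batches have $k<L/2$ objects, and let the output combine $T$ classifiers from the class of the ground truth. We show that the optimal worst case rate of missed positive bags is, up to constants,
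\[
e^{-\Theta(k^2/L)}\min\Big\{1,\frac{1+M/k^2}{T}\Big\}.
\]
The same $T$ determines, up to logarithms, the number of negative bags that any such method needs, whatever its output. In particular there is a threshold at $k\asymp\min\{L,\sqrt{L\log(1/\eps)}\}$. Below it, error $\eps$ requires $M/k^2$ classifiers. Above it one classifier is enough, for bags of any size. If the number of positive objects per bag is fixed and known, batches of two already suffice.
\end{abstract}

\section{Introduction}
In Multi Instance Learning (MIL), labels are attached to \emph{bags} of objects, and a bag is positive exactly when one of its objects is. Most MIL objectives pool the scores of a whole bag, which is difficult when the bag does not fit in memory. The Single Instance (SI) method avoids pooling by giving every object the label of its bag.

Kozdoba et al.\ \cite{K} showed, in the large sample limit, that SI succeeds when the class of classifiers is rich and the excess of negative bags outweighs the dependence inside bags. They also observed that a linear model can fail on linearly separable data where a small network succeeds. They closed by asking for sample level results, and by proposing SI for arbitrarily large bags, since these can be cut into independent batches.

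That work thus identifies three resources: the richness of the classifier, the supply of negative bags, and the part of a bag that is examined at once. In this paper we find the rate of exchange between them, with no assumption on dependence.

We consider all objectives that average a loss over random batches of $k$ objects from one bag. SI has $k=1$, and pooling has $k=M$, the bag size. Richness is measured by the \emph{width} $T$, the number of classifiers from the ground truth class that the output combines. For linear ground truth this is the size of the first hidden layer. Let $d$ be the VC dimension, and suppose that we may miss a fraction $\eps$ of positive bags and flag a fraction $\alpha$ of negative bags. Our contributions are as follows.

\begin{enumerate}
\item[(a)] In the setting of \cite{K}, with exactly $l$ positive objects per positive bag, single objects require width $\Theta(M/(l\eps))$ and $\tilde\Theta(dM/(l\eps\alpha))$ negative bags. An objective on \emph{pairs} needs width $1$ and $\tilde O(d/\alpha)$ negative bags (Theorem \ref{thm:exact}).
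\item[(b)] If positive bags have between $1$ and $L$ positive objects, the optimal error is given by the formula in the abstract (Theorem \ref{thm:main}). For $k^2\le L$, the width needed is $\Theta(M/(k^2\eps))$, and the number of negative bags is $\tilde\Theta(dM/(k^2\eps\alpha))$. A batch of $k$ objects is therefore worth a factor of $k^2$.
\item[(c)] The batch size at which these costs disappear depends on $L$ and not on $M$ (Corollary \ref{cor:thr}). For sparse bags a constant batch size suffices, with the sample sizes of whole-bag learning up to logarithms.
\end{enumerate}

The upper bounds hold for finite samples. The lower bounds hold for every method, even one that is given the exact distribution of a positive batch.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:ex} treats linear classifiers and a numerical example, and Section \ref{sec:conc} lists what remains open.

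\section{Literature}\label{sec:lit}
Ray and Craven \cite{RC} found SI to be competitive in experiments. The existing explanations restrict the dependence. Blum and Kalai \cite{BK} assume independent objects. Doran and Ray \cite{DR} assume that every negative object has some probability of occurring in negative bags. In \cite{K} the relevant quantity is the ratio between the densities of negative objects in positive and in negative bags. Sabato and Tishby \cite{ST} allow arbitrary dependence and obtain sample sizes logarithmic in $M$, but their learners evaluate whole bags. Bunescu and Mooney \cite{BM} point to sparse bags as a difficulty for SI. We will see that for slightly larger batches, sparsity helps.

In practice, large bags are cut into pseudo-bags that inherit the label \cite{Zh}, or the bias of batch pooling is corrected with statistics of the whole bag \cite{Zhu,Wi}. The first approach falls within our model and the second does not. Our pair objective is a second moment criterion, and low order moments are also used for learning from label proportions \cite{Ma}.

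Two lines of work supply ideas that we use. The first is the Rejectron algorithm of Goldwasser et al.\ \cite{G} for arbitrary covariate shift. It repeatedly finds a classifier that is consistent with one sample and covers much of another. For $k=1$ our greedy step is essentially theirs, and they also prove a lower bound for the resulting trade-off between two kinds of error. We do not regard this step as new. The second is approximate inclusion-exclusion \cite{LN,KLS}, and the related degree of approximation of the OR function \cite{BCWZ,dW}. This is the origin of the square root in our threshold.

The polynomial results say how well batches can \emph{evaluate} one given classifier. They do not by themselves limit learning, because a learner can take the union of all the classifiers that it cannot rule out. What is new here is the exact cost of doing so. The upper bound uses a monotone polynomial potential, weighted by a second polynomial. The lower bound hides the target among $M/k^2$ candidates while keeping every bag sparse.

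\section{Batch Analysis}\label{sec:main}
\subsection{Definitions}
We identify a classifier with the set of objects that it labels positive, and omit questions of measurability. The ground truth $h^*$ belongs to a known class $\cH$ of VC dimension $d\ge1$. A bag $b$ is a multiset of $M\ge2$ objects, and $|b\cap U|$ counts its objects in $U$ with multiplicity.

We have $P$ positive bags drawn independently from a distribution $Q$, and $N$ negative bags drawn independently from a distribution $D$. Negative bags do not meet $h^*$. Positive bags satisfy $|b\cap h^*|\in\cL$, for a known set $\cL\subseteq\{1,\dots,M\}$. Nothing else is assumed about $Q$ and $D$. The errors of a classifier $U$ are
\[
\FN(U)=Q(b\cap U=\emptyset),\qquad \FP(U)=D(b\cap U\ne\emptyset).
\]
We measure errors on bags because, as noted in \cite{K}, object labels are not identifiable under arbitrary dependence.

A \emph{batch} consists of $k\le M$ objects drawn from a bag without replacement. The \emph{batch law} is the distribution of a batch from a random positive bag. A \emph{$k$-batch method} is any procedure, possibly randomized, whose input is the negative bags and the batch law. With finitely many positive bags this is the empirical batch law, and in the large sample limit it is the batch law of $Q$. The batch law determines the value of every objective that averages a loss over positive batches. The output has \emph{width} at most $T$ if it is a Boolean function of $T$ members of $\cH$.

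A \emph{setting} is a choice of $k$, $M$ and $\cL$. We state the results using two terms.

A setting is \emph{solvable at $(\eps,T)$} if for every $\cH$ there is a $k$-batch method with the following property on every training set. It outputs a union of at most $T$ members of $\cH$, which meets no negative training bag and misses at most a fraction $\eps$ of the positive training bags.

A method \emph{attains} $(\eps,\alpha)$ if, given the exact batch law and $N$ negative bags, it has $\E\,\FN\le\eps$ and $\E\,\FP\le\alpha$ for all admissible $h^*,Q,D$. A setting is \emph{hard at $(\eps,T)$} if for every $d\ge1$ there is a class of VC dimension $d$ on which every method attaining $(\eps,\alpha)$, with $\alpha<1/4$, satisfies both of the following.
\begin{enumerate}
\item[(i)] Its output does not always have width at most $T$, however large $N$ is.
\item[(ii)] It uses $N\ge dT/(8\alpha)$ negative bags, whatever the form of its output.
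\end{enumerate}

Solvability gives a sample level guarantee that matches (ii).

\begin{lem}\label{lem:gen}
If a setting is solvable at $(\eps,T)$, then with probability at least $1-\delta$ the output $U$ satisfies
\[
\FN(U)\le2\eps+5\,\frac{dT\ln(2PM+1)+\ln(8/\delta)}{P},\qquad
\FP(U)\le5\,\frac{dT\ln(2NM+1)+\ln(8/\delta)}{N}.
\]
\end{lem}
\begin{proof}
By Sauer's lemma, unions of $T$ members of $\cH$ label $2n$ bags in at most $S=(2nM+1)^{dT}$ ways. The relative VC inequality \cite[Theorem 5.1]{BBL} implies that with probability $1-\delta/2$, every such union with empirical error $\hat e$ on $n$ bags has true error at most $\hat e+2\sqrt{\hat e\gamma}+4\gamma$, where $\gamma=\ln(8S/\delta)/n$. This is at most $2\hat e+5\gamma$. Apply it to each of the two samples.
\end{proof}

\subsection{Feature Dependence in Bags}
If the objects of a bag are independent, single objects determine the distribution of the bag. Under dependence they do not. A feature that is frequent in the pooled data may occur once in every positive bag, or many times in a few of them. Only in the first case does it explain the labels. Pairs can tell these two cases apart, and in general a batch sees the moments of a bag up to order $k$.

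\begin{lem}\label{lem:poly}
(a) Let $F(b)$ be a polynomial of degree at most $k$ in $|b\cap U|$ and $|b\cap U'|$. Then $F(b)$ is the expectation of a loss that depends only on the predictions of $U$ and $U'$ on a random batch from $b$.

(b) On a finite set of objects, the probability of drawing a given batch from $b$ is a polynomial of degree at most $k$ in the multiplicities of the objects in $b$.
\end{lem}
\begin{proof}
(a) Expand $F$ into sums of products of indicators, taken over ordered tuples of $i\le k$ distinct positions of the bag. Each such sum equals $\binom Mi/\binom ki$ times the expectation of the same sum over the batch.

(b) If $b_x$ and $z_x$ are the multiplicities of $x$ in the bag and in the batch, the probability is $\prod_x\binom{b_x}{z_x}/\binom Mk$.
\end{proof}

\subsection{Results}
We begin with the setting of \cite{K}, where the effect of the batch size is easiest to see.

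\begin{thm}\label{thm:exact}
Let $\cL=\{l\}$ and $M=ml$, with an integer $m\ge2$. Let $T\ge1$.
\begin{enumerate}
\item[(a)] For $k=1$, the setting is solvable at $\big(\frac{m-1}{T},T\big)$ and hard at $\big(\frac1{12}\min\{1,\frac{m-1}{T}\},T\big)$.
\item[(b)] For $k=2$, it is solvable at $(0,1)$.
\end{enumerate}
\end{thm}

The method in (a) minimizes the SI loss itself. Consider scores equal to $1$ on $U$ and to a constant $\beta\in(0,1)$ elsewhere, which is the form of the optimal score under mixing in \cite{K}. The SI cross-entropy of such a score is infinite if $U$ meets a negative bag. Otherwise it is $\ln(1/\beta)\sum_b(M-|b\cap U|)$ plus a constant, where the sum is over positive bags. The method reduces this loss greedily, adding one classifier to $U$ at a time.

The method in (b) excludes classifiers that meet a negative bag, and minimizes the average of
\[
M(M-1)\,h(x)h(x')-(2l-1)M\,\frac{h(x)+h(x')}{2}+l^2
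\]
over pairs $x,x'$ from the same positive bag. On a bag $b$ this averages to $(|b\cap h|-l)^2$.

We now let the number of positive objects vary. The case $L=M$ places no restriction on the bags at all.

\begin{thm}\label{thm:main}
Let $\cL=\{1,\dots,L\}$, $T\ge1$ and $g=1+M/k^2$.
\begin{enumerate}
\item[(a)] The setting is solvable at $(\eps,T)$ for
\[
\eps=2e^{-k^2/(32L)}\min\{1,32g/T\}.
\]
If $k>L$ or $k=M$, it is solvable at $(0,1)$.
\item[(b)] There are absolute constants $c_1,C_1>0$ such that if $2k+2\le L$, the setting is hard at $(\eps,T)$ for
\[
\eps=c_1e^{-C_1k^2/L}\min\{1,g/T\}.
\]
\end{enumerate}
\end{thm}

The two factors have different roles. The first bounds the fraction of positive bags on which batches cannot certify that a classifier fires. It depends only on the number of positive objects. The second describes how quickly this remainder can be covered by further classifiers, and it depends on the size of the bag.

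\begin{cor}\label{cor:thr}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let $\cL=\{1,\dots,L\}$, $\eps\le\eps_0$ and $k^*=\min\{L,\sqrt{L\ln(1/\eps)}\}$. If $k\ge\min\{M,Ck^*\}$, the setting is solvable at $(\eps,1)$. If $k\le ck^*$, it is hard at $(\eps,\lceil M/k^2\rceil)$.
\end{cor}
\begin{proof}
The first claim follows from part (a) with $T=1$. For the second, choose $c\le1/4$ with $C_1c^2\le1/2$. Then $2k+2\le L$ and $\lceil M/k^2\rceil\le g$. Part (b) gives hardness at error $c_1\sqrt\eps$, which is at least $\eps$ when $\eps\le c_1^2$.
\end{proof}

Thus, for fixed $L$ and $\eps$ and growing $M$, a constant factor in the batch size separates width $1$ from width linear in $M$. The results also make precise the role of negative data stressed in \cite{K}. Below the threshold, the number of negative bags must grow with the bag size, and no number of positive bags can replace them.

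\subsection{Proofs of the Upper Bounds}
The following procedure turns two polynomials into a learning method.

\begin{lem}\label{lem:greedy}
Let $w$ be a polynomial of degree at most $k$, with $w(0)=1$, $w\ge0$ on $\{0,\dots,M\}$, and $w\le\rho$ on $\cL$. Then the setting is solvable at $(\rho,1)$.

Suppose also that $q$ is a polynomial with $\deg w+\deg q\le k$, which is nonnegative and nonincreasing on $\{0,\dots,M\}$, and that
\[
q(t)\le\Delta,\qquad q(0)-q(t)\ge1\qquad\text{for all }t\in\cL.
\]
Then the setting is solvable at $(\rho\Delta/T,\,T+1)$. If $w\equiv1$, it is solvable at $(\Delta/T,\,T)$.
\end{lem}
\begin{proof}
Let $V$ consist of the members of $\cH$ that meet no negative training bag, so that $h^*\in V$. Write $\hat\E$ for the average over positive training bags. By Lemma \ref{lem:poly}(a), both objectives below are determined by the batch law.

Choose $h_0\in V$ minimizing $\hat\E\,w(|b\cap h|)$. Comparison with $h^*$ gives $\hat\E\,w(|b\cap h_0|)\le\rho$. A bag missed by $h_0$ contributes $1$, and no bag contributes a negative amount. This proves the first claim.

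Next define
\[
J(U)=\hat\E\big[w(|b\cap h_0|)\,q(|b\cap U|)\big].
\]
Start from $U_0=\emptyset$, and let $U_{\tau+1}=U_\tau\cup h$ for an $h\in V$ that minimizes $J(U_\tau\cup h)$. Output $h_0\cup U_T$, and let $f$ be the fraction of positive training bags that it misses.

The first step gives $J(U_1)\le J(h^*)\le\rho\Delta$. A bag missed by the output has weight $w(0)=1$ and does not meet $U_\tau$. Adding $h^*$ to $U_\tau$ therefore lowers its term by at least $1$, and it raises the term of no bag. Hence
\[
J(U_\tau)-J(U_{\tau+1})\ge f\qquad(1\le\tau<T).
\]
Also $J(U_T)\ge fq(0)\ge f$. Summing gives $Tf\le\rho\Delta$. If $w\equiv1$, the same argument applies with $h_0$ left out.
\end{proof}

The proof also applies to the exact batch law, with $Q$ in place of the empirical distribution. If the minima are not attained, approximate minimizers give the same bounds up to an arbitrarily small additive term. The upper and lower bounds can thus be compared in the same model.

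Both $w$ and $q$ will be built from the kernel polynomial of the uniform measure.

\begin{lem}\label{lem:kernel}
For integers $1\le r\le m$ there is a polynomial $p$ of degree at most $r-1$ such that $p(0)=1$ and
\[
\sum_{t=1}^{m-1}p(t)^2=\frac{\pi_r}{1-\pi_r}\le\frac1{e^{r^2/m}-1},
\qquad\text{where}\quad \pi_r=\prod_{i=1}^r\frac{m-i}{m+i-1}.
\]
\end{lem}
\begin{proof}
The discrete Chebyshev polynomials $u_0,\dots,u_{m-1}$ are orthogonal on $\{0,\dots,m-1\}$, have $\deg u_j=j$, and satisfy \cite[\S2.8]{Sz}
\[
\sum_{t=0}^{m-1}u_j(t)^2=\frac{(m+j)!}{(2j+1)(m-1-j)!},\qquad
|u_j(0)|=\frac{(m-1)!}{(m-1-j)!}.
\]
Their normalized versions $v_j$ therefore have
\[
v_j(0)^2=\frac{(2j+1)\,(m-1)!^2}{(m+j)!\,(m-1-j)!}=\pi_j-\pi_{j+1},
\]
with $\pi_0=1$. Put $K=\sum_{j<r}v_j(0)^2=1-\pi_r$ and $p=K^{-1}\sum_{j<r}v_j(0)v_j$. Then $p(0)=1$ and $\sum_{t=0}^{m-1}p(t)^2=1/K$, which gives the equality.

If $r=m$ then $\pi_r=0$. Otherwise each $i\le r$ satisfies
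\[
\ln\frac{m+i-1}{m-i}=2\operatorname{artanh}\frac{2i-1}{2m-1}\ge\frac{2i-1}{m},
\]
and summing gives $\pi_r\le e^{-r^2/m}$.
\end{proof}

\begin{proof}[Proof of solvability in Theorem \ref{thm:exact}]
For $k=1$, use Lemma \ref{lem:greedy} with $w\equiv1$ and $q(t)=(M-t)/l$, so that $\Delta=m-1$. For $k=2$, use $w(t)=(1-t/l)^2$, so that $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $k>L$, let $L'$ be the even number in $\{L,L+1\}$ and take $w(t)=\prod_{s=1}^{L'}(1-t/s)$. This is nonnegative on the nonnegative integers and vanishes on $\cL$. If $k=M$, take the same product with $L'=M$. In both cases $\rho=0$.

Now let $k\le L$ and $r=\lceil k/4\rceil$. Take $p$ from Lemma \ref{lem:kernel} with $m=M$, and set
\begin{equation}\label{eq:q}
q(t)=\sum_{s=t}^{M-1}p(s)^2 .
\end{equation}
This is a polynomial of degree at most $2r-1$. It is nonincreasing on $\{0,\dots,M\}$, with $q(M)=0$ and $q(0)-q(1)=1$. We may take $\Delta=q(1)\le M/r^2\le16g$.

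Take $\tilde p$ from Lemma \ref{lem:kernel} with $m=L+1$, and put $x=r^2/(L+1)\ge k^2/(32L)$. Use $w=\tilde p^{\,2}$ if $e^x\ge2$, and $w\equiv1$ otherwise. In either case $\rho\le2e^{-x}$. Moreover $\deg w+\deg q\le4r-3\le k$.

Lemma \ref{lem:greedy} gives error $\rho$ at width $1$. At width $T\ge2$ it also gives error $\rho\Delta/(T-1)\le32\rho g/T$. The better of the two is the stated bound.
\end{proof}

\subsection{Proofs of the Lower Bounds}
We use a common positive object $a$, a negative filler $o$, and \emph{candidates} $1,\dots,n$. Call distributions $Q_1,\dots,Q_n$ of bags over these objects an \emph{$\eta$-family} if
\begin{itemize}
\item under $Q_j$, the number of objects in $\{a,j\}$ lies in $\cL$;
\item under $Q_j$, with probability at least $\eta$ the bag contains only $j$ and $o$;
\item all the $Q_j$ have the same batch law.
\end{itemize}

\begin{lem}\label{lem:family}
If an $\eta$-family with $n\ge2T$ exists, the setting is hard at $(\eta/4,T)$.
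\end{lem}
\begin{proof}
Take $d$ disjoint blocks of $n$ candidates, sharing $a$ and $o$. Let $\cH$ consist of the sets $\{a,j_1,\dots,j_d\}$ with one candidate from each block. Its VC dimension is $d$. Choose $h^*$ uniformly. To draw a positive bag, choose a block $i$ uniformly and sample from $Q_{j_i}$ on that block. The batch law does not depend on $h^*$. If $o\notin U$, then
\begin{equation}\label{eq:miss}
\FN(U)\ge\frac\eta d\,\big|\{i:j_i\notin U\}\big| .
\end{equation}

(i) Let negative bags consist of fillers. Then $U$ is independent of $h^*$, and $\Pr(o\in U)\le\alpha$. Suppose that $U$ is a function of $T$ members of $\cH$. A candidate that lies in none of them is classified like $o$. So if $o\notin U$, then $U$ contains at most $T$ candidates from each block. By \eqref{eq:miss}, $\E\,\FN\ge\eta(1-\alpha)/2>\eta/4$, a contradiction.

(ii) Put $\beta=\min\{1,d(n-1)/(2N)\}$. With probability $\beta$, a negative bag consists of fillers and one uniformly chosen candidate outside $h^*$. Otherwise it consists of fillers only. All targets consistent with the sample have the same likelihood. Given the sample, $j_i$ is therefore uniform among the $u_i$ candidates of block $i$ that were not observed.

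Condition on the sample and on $U$. Suppose that $o\notin U$, and that $U$ contains a fraction $x_i$ of the unobserved candidates of block $i$. On average, $x_i(u_i-1)$ of these are negative. With \eqref{eq:miss}, the conditional expectation of $\FN/\eta+\FP/\beta$ is at least
\[
\frac1d\sum_i\Big(1-x_i+x_i\frac{u_i-1}{n-1}\Big)\ge\frac1d\sum_i\frac{u_i-1}{n-1}.
\]
If $o\in U$ then $\FP=1$, and the last bound holds as well. Its expectation is
\[
\Big(1-\frac{\beta}{d(n-1)}\Big)^N\ge\frac12 .
\]
Since $\E\,\FN\le\eta/4$, we get $\alpha\ge\beta/4$. Hence $\beta<1$, and $N\ge d(n-1)/(8\alpha)\ge dT/(8\alpha)$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem \ref{thm:exact}]
Let $n=2T$ and $\eta=(m-1)/(n+m-2)$, so that $\eta\ge\frac13\min\{1,(m-1)/T\}$. Under $Q_j$, with probability $\eta$ take $j$ and $m-1$ fillers. Otherwise take $a$ and $m-1$ independent uniform candidates different from $j$. Then repeat every object $l$ times.

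Each bag has exactly $l$ positive objects. Since $(1-\eta)(m-1)/(n-1)=\eta$, all candidates have the same expected multiplicity. The law of a single object is therefore independent of $j$, and Lemma \ref{lem:family} applies.
\end{proof}

For larger batches we need to match $k$ moments. We use the following theorem of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}; see also \cite[\S2.2]{dW}. There is a constant $c_0>0$ such that for $2^{-r}\le\delta\le1/3$, every polynomial $u$ with $u(0)=1$ and $|u(1)|,\dots,|u(r)|\le\delta$ has degree at least $c_0\sqrt{r\ln(1/\delta)}$.

\begin{lem}\label{lem:dual}
For $r>k$ there are reals $\lambda_1,\dots,\lambda_r$ such that $u(0)=\sum_s\lambda_su(s)$ for every polynomial $u$ of degree at most $k$, and
\[
\Lambda:=\sum_s|\lambda_s|\le3\exp\big(k^2/(c_0^2r)\big).
\]
\end{lem}
\begin{proof}
Let $1/\delta$ be the claimed bound, so that $c_0\sqrt{r\ln(1/\delta)}>k$. If $\delta\ge2^{-r}$, the quoted theorem gives $|u(0)|\le\delta^{-1}\max_{1\le s\le r}|u(s)|$ whenever $\deg u\le k$. By Hahn--Banach, the functional $(u(1),\dots,u(r))\mapsto u(0)$ extends to $\ell_\infty^r$ with norm at most $1/\delta$. If $\delta<2^{-r}$, take $\lambda_s=(-1)^{s+1}\binom rs$, which works because the $r$-th difference of $u$ vanishes.
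\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Set
\[
r=\min\{\lfloor L/2\rfloor,2k^2\},\qquad n_0=\lfloor M/r\rfloor-1,\qquad G=\lceil2T/n_0\rceil .
\]
Then $r>k$. Since $M/r\ge2$, we have $n_0\ge\max\{1,M/(3r)\}\ge g/7$, and so $G\le15\max\{1,T/g\}$. Take $\lambda$ from Lemma \ref{lem:dual}. As $k^2/r\le\frac12+4k^2/L$, we have $\Lambda\le C_2e^{C_1k^2/L}$ for absolute constants $C_1,C_2$. We will construct an $\eta$-family with
\[
n=Gn_0\ge2T,\qquad \eta=\frac1{2G\Lambda}.
\]
Lemma \ref{lem:family} then proves the theorem, with $c_1=1/(120C_2)$.

\emph{Reference bags.} Divide the candidates into $G$ groups of size $n_0$, and fix a group $\gamma$. For each candidate $i$ in it, draw independently a uniform vector $(y_{i,1},\dots,y_{i,r})$ of nonnegative integers with sum $r$. For $0\le s\le r$, form a bag with
\[
s\text{ copies of }a,\qquad y_{i,1}+\dots+y_{i,s}\text{ copies of each }i\in\gamma,
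\]
and complete it with fillers. It fits because $(n_0+1)r\le M$. Denote its law by $R_{\gamma,s}$.

\emph{Bags containing $j$.} For $j\in\gamma$, define $R^j_s$ in the same way, with one change. The vector of $j$ is uniform with sum $r-1$, and one extra copy of $j$ is always included. We need three properties.

First, $R^j_0$ is concentrated on the bag made of $j$ and $M-1$ fillers.

Second,
\begin{equation}\label{eq:dom}
R^j_s\le2R_{\gamma,s}\qquad(1\le s\le r).
\end{equation}
To see this, add the extra copy to the first coordinate of the vector of $j$. This shows that $R^j_s$ is the law of the reference bag conditioned on $y_{j,1}\ge1$. That event has probability $\binom{2r-2}{r-1}/\binom{2r-1}{r-1}=r/(2r-1)\ge1/2$.

Third, the probability of any given batch under $R^j_s$ is a polynomial in $s\in\{0,\dots,r\}$ of degree at most $k$. Indeed, by Lemma \ref{lem:poly}(b) it is the expectation of a polynomial of degree at most $k$ in the multiplicities. The multiplicity of $o$ is $M$ minus the others, that of $a$ is $s$, and those of the candidates are independent. It therefore suffices to check that $\E(y_1+\dots+y_s)^v$ is a polynomial in $s$ of degree at most $v$ when $y$ is exchangeable. Expand the power and group the terms by the number $e\le v$ of distinct indices. Each group contributes a constant multiple of $s(s-1)\cdots(s-e+1)$, as required.

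\emph{The family.} Define
\[
\nu=\frac1{G\Lambda}\sum_\gamma\sum_{s=1}^r|\lambda_s|R_{\gamma,s},\qquad
Q_j=\nu+\eta\Big(R^j_0-\sum_{s=1}^r\lambda_sR^j_s\Big).
\]
By \eqref{eq:dom}, $\eta\sum_s|\lambda_s|R^j_s\le\nu$, and therefore $Q_j\ge\eta R^j_0$. Since $\sum_s\lambda_s=1$, $Q_j$ is a probability distribution. By the third property and Lemma \ref{lem:dual}, the term in parentheses gives probability zero to every batch. All the $Q_j$ thus have the batch law of $\nu$.

Finally, a bag in the support of $Q_j$ either contains $a$ or is the bag of $R^j_0$. It has at most $r$ copies of $a$ and at most $r$ copies of $j$. Its number of positive objects is therefore between $1$ and $2r\le L$.
\end{proof}

The $\lambda_s$ can be chosen rational, as the solution of a linear program with integer data. The $Q_j$ are then empirical distributions of finite training sets of a common size. Hence the width bound also applies to the training error of methods that use all batches of a finite dataset.

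\section{Examples}\label{sec:ex}
\subsection{Linear Ground Truth}
In the synthetic experiment of \cite{K}, SI needed a hidden layer although the objects were linearly separable. We can now say how large that layer must be in the worst case.

\begin{cor}
In the hardness statements of Theorems \ref{thm:exact} and \ref{thm:main}, conclusion (i) holds for the class of halfspaces in $\mathbb R^3$. In particular, it excludes all networks with $T$ threshold units in the first layer, of any depth.
\end{cor}
\begin{proof}
Take the $\eta$-family from the corresponding proof. Place $o$ at the origin and $a$ at $(0,0,1)$. Place $2n$ equally spaced points on the unit circle of the plane $x_3=0$, alternating between candidates and new negative objects. If candidate $j$ is at $v_j$, the halfspace $\langle x,v_j\rangle+2x_3>\cos(\pi/(2n))$ contains $a$, $j$ and no other object. A negative bag consists of fillers and one uniformly chosen new object. For a uniform $j$, the output $U$ is independent of $j$.

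Going around the circle, a function of $T$ halfspaces changes from $1$ to $0$ at most $T$ times. If $o\notin U$, the fraction of candidates in $U$ is therefore at most $\FP(U)+T/n$. If $o\in U$, then $\FP(U)=1$. So $U$ contains $j$ or $o$ with probability at most $\alpha+1/2$, and $\E\,\FN\ge\eta(1/2-\alpha)>\eta/4$.
\end{proof}

A union of $T$ halfspaces is a network with one hidden layer. For $k=1$, a hidden layer of size $\Theta(M/(l\eps))$ is thus necessary and sufficient, and further layers do not help.

\subsection{Bags of 144 Patches}
The images in \cite{K} are bags of $M=144$ patches. Assume nothing about the number of positive patches, and use $w\equiv1$ and the potential \eqref{eq:q} with $k=2r-1$. A union of $T$ classifiers then misses at most a fraction $\Delta/T$ of the positive training bags, where $\Delta=\pi_r/(1-\pi_r)$. Rounded up, the values are:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
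\hline
Batch size $k$ & 1 & 3 & 7 & 15 & 31 & 47\\
\hline
$\Delta$ & 143 & 35.4 & 8.5 & 1.8 & 0.21 & 0.02\\
\hline
\end{tabular}
\end{center}
These are guarantees for realizable data, and not measurements. With a third of each image in a batch, a single classifier misses at most two percent of the positive training bags.

\section{Conclusions and Future Work}\label{sec:conc}
Dependence inside bags does not prevent learning from independent batches, but it has a definite cost. With small batches, the width of the classifier and the number of negative bags must both grow by a factor of order $M/(k^2\eps)$. This cost vanishes once the batch size passes a threshold that depends only on the number of positive objects and on the accuracy.

Several questions remain on the theoretical side. We have not determined the constant in the exponent, and our lower bound does not cover $L/2-1<k\le L$. For $T>1$ we do not know the optimal number of positive bags. The lower bounds concern the batch law, so they do not apply to methods that keep a state for each bag, or that recover bag membership from a finite sample. We have also assumed that the labels are realizable.

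On the practical side, our results describe the minimizers of batch objectives, and not the time needed to find them. The losses given by Lemma \ref{lem:poly} can be large, of order $M^2$ already for pairs, so stochastic optimization may need many batches from each bag. It would be useful to know how much of the gain from $k$ to $k^2$ survives under a limit on the variance of the loss.

\begin{thebibliography}{99}
\bibitem{BK} A. Blum and A. Kalai. A note on learning from multiple-instance examples. \emph{Machine Learning}, 30, 1998.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.
\bibitem{BM} R. Bunescu and R. Mooney. Multiple instance learning for sparse positive bags. \emph{ICML}, 2007.
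\bibitem{DR} G. Doran and S. Ray. Multiple-instance learning from distributions. \emph{JMLR}, 17(128), 2016.
\bibitem{G} S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.
\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16(4), 1996.
\bibitem{K} M. Kozdoba, E. Moroshko, L. Shani, T. Takagi, T. Katoh, S. Mannor and K. Crammer. Multi instance learning for unbalanced data. arXiv:1812.07010, 2018.
\bibitem{LN} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4), 1990.
\bibitem{Ma} T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu and M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.
\bibitem{RC} S. Ray and M. Craven. Supervised versus multiple instance learning: an empirical comparison. \emph{ICML}, 2005.
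\bibitem{ST} S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{Wi} J. Willette, S. Lee, B. Andreis, K. Kawaguchi, J. Lee and S. J. Hwang. Scalable set encoding with universal mini-batch consistency and unbiased full set gradient approximation. arXiv:2208.12401, 2022.
\bibitem{dW} R. de Wolf. A note on quantum algorithms and the minimal degree of $\eps$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.
\bibitem{Zh} H. Zhang et al. DTFD-MIL: double-tier feature distillation multiple instance learning for histopathology whole slide image classification. \emph{CVPR}, 2022.
\bibitem{Zhu} D. Zhu et al. Provable multi-instance deep AUC maximization with stochastic pooling. \emph{ICML}, 2023.
\end{thebibliography}
\end{document}
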